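# THE BALANCED APPROACH CAN BEAT BOTH ANALYSIS AND SYNTHESIS IN FRAMELET BASED DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balanced approach to frame based image restoration interpolates between the synthesis based and the analysis based approaches. We prove that its error can be smaller than that of both by a power of the noise level. The frame is the undecimated piecewise linear B-spline framelet system. The images are $C^s$, $1<s\le2$, away from $C^2$ edges, and are observed in white noise of level $\varepsilon$ on a grid whose mesh lies between a fixed power of $\varepsilon$ and $\varepsilon^2$. For every such $s$, the tuned one-level balanced model with the isotropic $\ell_1$ norm has polynomially smaller worst-case risk than the corresponding analysis model with any parameter, and than the synthesis model with any levels and weights. It is minimax optimal up to a logarithm for $s\le7/6$. One further Bregman step extends this to $s\le3/2$ when the contrast of the edges is bounded below. The synthesis model misses the minimax rate polynomially for every $1<s\le 2$. So does the multilevel analysis model, under a condition on its weights that covers the usual choices.

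**Key words.** balanced approach, wavelet frames, Bregman iteration, cartoon images, minimax rate

**AMS subject classifications.** 94A08, 65T60, 62G08

## 1. Introduction

The simplest image restoration problem is to recover an $N\times N$ image $u$ from

$$f=u+\varepsilon\xi. \tag{1.1}$$

We place the pixels on the unit torus with mesh $h=1/N$ and use the inner product $\langle x,y\rangle=h^2\sum_p x(p)\cdot y(p)$, with norm $\|\cdot\|$. The noise $\xi$ is standard Gaussian for this inner product, so each pixel of $f$ has standard deviation $\varepsilon N$.

Let $\mathcal D$ be the analysis operator of a tight frame, so that $\mathcal D^T\mathcal D=I$. Let $|\cdot|_\mu$ be a weighted $\ell_1$ norm, or its isotropic variant, with weight $\mu_l$ on level $l$. Cai, Osher, and Shen [5] compare three ways of using it. The *synthesis based approach* returns $\mathcal D^Td$, where $d$ solves

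$$\min_d\ |d|_\mu+\tfrac12\|\mathcal D^Td-f\|^2. \tag{1.2}$$

The *analysis based approach* returns the solution of

$$\min_x\ |\mathcal Dx|_\mu+\tfrac12\|x-f\|^2. \tag{1.3}$$

The *balanced approach* (see also [2, 18]) returns $\hat u^1=\mathcal D^Td^1$, where

$$d^1=\arg\min_d\ |d|_\mu+H(d),\qquad H(d)=\tfrac\gamma2\|(I-\mathcal D\mathcal D^T)d\|^2+\tfrac12\|\mathcal D^Td-f\|^2. \tag{1.4}$$

The values $\gamma=0$ and $\gamma=\infty$ give (1.2) and (1.3). We also consider the next Bregman iterate [14], namely $\hat u^2=\mathcal D^Td^2$ with

$$d^2=\arg\min_d\ |d|_\mu+\langle\nabla H(d^1),d\rangle+H(d). \tag{1.5}$$

In [5] the three approaches are compared numerically, and the choice among them is left to the application. One would like to know whether the balanced model is only a compromise, or whether it can reach an accuracy that neither of its limits can.

The geometric differences between (1.2) and (1.3) were studied in [12, 22]. The analysis model with framelets was connected to total variation (TV) in [4], and error estimates for it are given in [3]. For TV estimators, mean square errors of order $\varepsilon$, up to logarithms, were obtained for images of bounded variation in [9, 13]. Faster rates are known for images that are constant on axis-parallel rectangles [8, 24]. For curved edges, the classical way to improve on the order $\varepsilon$ is to use directional systems such as wedgelets [11] or curvelets [6]. We know of no published result that separates (1.4) from both of its limits by the order of the error.

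In this paper we prove such a separation for the framelets used in [5], with periodic boundary conditions. The images are $C^s$, $1<s\le2$, away from $C^2$ edges. Throughout we assume

$$\varepsilon^\kappa\le h\le\varepsilon^2\quad\text{for a fixed }\kappa\ge2. \tag{1.6}$$

Thus (1.1) is the white noise model on a grid that is finer than the accuracy with which edges can be located. For the multilevel analysis model we assume

$$\sum_l2^l\mu_l\le\mu_1\log^2N. \tag{1.7}$$

For large $N$, this includes equal weights on a fixed number of levels, and weights proportional to $2^{-l}$ on any number of levels. Put

$$\beta(s)=\min\Big\{\frac{2s}{s+1},\ \frac{16s}{14s+1},\ \frac{12}{11}\Big\}.$$

Our results are listed below. An exponent $\theta$ stands for a bound $\varepsilon^\theta$, up to logarithms, on the worst-case mean square error.

| Estimator | Bound | Exponent | $s=7/6$ | $s=3/2$ | $s=2$ |
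|---|---|---|---|---|---|
| Synthesis, either norm, any weights | lower | $1$ | $1$ | $1$ | $1$ |
| Analysis, isotropic, one level | lower | $8s/(7s+1)$ | $56/55$ | $24/23$ | $16/15$ |
| Analysis, either norm, weights (1.7) | lower | $8s/(5s+3)$ | $56/53$ | $8/7$ | $16/13$ |
| Balanced, isotropic, one level | upper | $\beta(s)$ | $14/13$ | $12/11$ | $12/11$ |
| Its iterate (1.5), contrast bounded below | upper | $\min\{2s/(s+1),6/5\}$ | $14/13$ | $6/5$ | $6/5$ |
| Any estimator (classical) | lower | $2s/(s+1)$ | $14/13$ | $6/5$ | $4/3$ |

The mechanism is as follows. The synthesis model spends one degree of freedom on each active coefficient, and tensor product atoms represent a slanted edge inefficiently. The isotropic analysis model can straighten a noisy edge, but only with a weight so large that it erases faint shading. A large finite $\gamma$ makes the penalty quadratic on the shading while keeping it linear on the edges, so the two can be tuned separately.

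Section 2 describes the frame and the images, and puts (1.4) and (1.5) in split form. Section 3 proves the upper bounds. Section 4 proves the lower bounds and compares the three approaches.

## 2. Formulation

We write $A\lesssim B$ or $A=O(B)$ when $|A|\le CB$, with $C$ depending only on $s$, $\kappa$, and the constant $M$ of Section 2.2. We write $A\asymp B$ for two-sided bounds. The noise level $\varepsilon$ is always sufficiently small. The parameters $\mu$ and $\gamma$ are deterministic.

**2.1. Frames and framelets.** The piecewise linear framelet filters of [16] are

$$h_0=\tfrac14[1,2,1],\qquad h_1=\tfrac{\sqrt2}4[-1,0,1],\qquad h_2=\tfrac14[-1,2,-1].$$

We use their tensor products in the periodic undecimated decomposition with $L$ levels, where $1\le L\le\log_2N$ is arbitrary. Thus $\mathcal D=(W_1,\dots,W_{L+1})$. For $l\le L$, the vector $W_lx(p)\in\mathbb R^8$ contains the highpass coefficients of level $l$ at the pixel $p$, and $W_{L+1}x$ is the lowpass part. Each filter in $W_l$ is a tensor product, has absolute sum at most one, and has radius $O(2^l)$ pixels. For weights $\mu_l\ge0$, set

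$$|d|_\mu=\sum_{l=1}^{L+1}\mu_l\,h^2\sum_p|d_l(p)|.$$

The norm on $\mathbb R^8$ is either the $\ell_1$ norm (the *plain* case) or the Euclidean norm (the *isotropic* case; cf. [4]). A model is *one-level* if $\mu_l=0$ for $l\ge2$.

From now on $|\cdot|$ is the Euclidean norm and $\|e\|_1=h^2\sum_p|e(p)|$. A *field* is an $\mathbb R^8$-valued image. Put $G=\sqrt2\,h^{-1}W_1$. Its first two components $G_1,G_2$ come from $h_1\otimes h_0$ and $h_0\otimes h_1$, and $G_*$ denotes the other six. We identify $\mathbb R^2$ with the first two coordinates of $\mathbb R^8$. The following pointwise estimates hold, with suprema taken over an $O(h)$ neighborhood of the pixel.

* **(G1)** For a function $g$ sampled on the grid, $|Gg|\lesssim\operatorname{Lip}g$ and $|G^TGg|\lesssim\sup|\nabla^2g|$. For a constant unit vector $\nu\in\mathbb R^2$, both $Gg-\nabla g$ and $G^T(g\nu)+\nu\cdot\nabla g$ are $O(h\sup|\nabla^2g|)$.
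* **(G2)** $|G(\chi x)-\chi Gx|\lesssim\operatorname{Lip}\chi\,\sup|x|$, and the same holds for $G^T$.
* **(G3)** A pure or mixed second difference of $x$ supported in the $3\times3$ stencil of $p$ is $O(h|G_*x(p)|)$.

The first two follow from Taylor's formula. For the third, note that the six filters of $G_*$ are linearly independent and annihilate affine functions. They therefore span all $3\times3$ filters with that property.

**2.2. Images and noise.** Fix $M\ge100$. The class $\mathcal C^s$ consists of the samples on the grid of the periodic functions

$$u=u_0+u_1\mathbf 1_{\{\rho>0\}},\qquad \|u_0\|_{C^s},\ \|u_1\|_{C^s},\ \|\rho\|_{C^2}\le M,\qquad |\nabla\rho|=1\text{ on }\{|\rho|\le1/M\}.$$

Near the edge, $\rho$ is the signed distance to it. The subclass $\mathcal C^s_+$ is defined by the contrast bound $u_1\ge1/M$. It contains the $C^s$ ball of radius $M$ (take $\rho\equiv-1$). It also contains the indicators of the *horizontal band* $\{0<p_2<\frac12\}$ and of the *diagonal band* $\{0<p_1-p_2<\frac12 \pmod 1\}$.

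By the divergence theorem, the curves $\{\rho=t\}$ with $|t|<1/M$ have length $O(1)$. The coarea formula then gives

$$h^2\,\#\{p:|\rho(p)|\le t\}\lesssim t\qquad(t\ge h). \tag{2.1}$$

The *risk* of an estimator $\hat u$ at $u$ is $\mathbb E\|\hat u-u\|^2$. We use the following Gaussian form of Assouad's lemma; see [21, Section 2.7].

**LEMMA 2.1.** *Let $g_1,\dots,g_m$ be images with disjoint supports and $\|g_j\|\le\varepsilon$, and put $w=\sum_j\|g_j\|^2$. For any $u$, every estimator has risk $\gtrsim w$ at one of the images $u_\theta=u+\sum_j\theta_jg_j$, $\theta\in\{0,1\}^m$.*

Take for $g_j$ smooth bumps of width $b=\varepsilon^{1/(s+1)}$ and height a small multiple of $b^s$. This gives the classical lower bound

$$\inf_{\hat u}\sup_{u\in\mathcal C^s_+}\mathbb E\|\hat u-u\|^2\gtrsim\varepsilon^{2s/(s+1)}. \tag{2.2}$$

An event of probability $O(N^{-10})$ is called *negligible*. Any $O(N^2)$ centered Gaussian variables of variance at most $v$ are all $O(\sqrt{v\log N})$ outside a negligible event. Every quantity that we integrate over such an event has second moment $O(N^4)$. The event therefore contributes $O(N^{-3})$, which is smaller than all of our error terms and will be omitted.

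**2.3. Split form of the balanced approach.** Consider the isotropic one-level model. Given $b\ge h$ and $\lambda>0$, choose

$$\gamma=1+\frac{2b^2}{h^2},\qquad \mu_1=\frac{\gamma}{\gamma-1}\,\frac{\sqrt2\,\lambda}{h}. \tag{2.3}$$

Since $\|d-\mathcal Dx\|^2=\|(I-\mathcal D\mathcal D^T)d\|^2+\|\mathcal D^Td-x\|^2$, we have

$$H(d)=\min_x\ \frac\gamma2\|d-\mathcal Dx\|^2+\frac{\gamma}{2(\gamma-1)}\|x-f\|^2 .$$

The minimizing $x$ satisfies $\mathcal D^Td=x+(x-f)/(\gamma-1)$ and $\nabla H(d)=\gamma(d-\mathcal Dx)$. Now minimize over the unpenalized coefficients, put $e=\sqrt2\,d_1/h$, and divide by $\gamma/(\gamma-1)$. Then (1.4) becomes

$$(x^1,e^1)=\arg\min_{x,e}\ \lambda\|e\|_1+\tfrac12\|x-f\|^2+\tfrac{b^2}2\|Gx-e\|^2. \tag{2.4}$$

Eliminating $e$ would give a Huber penalty on $Gx$. Such penalties, and their relation to variable splitting, are well known [7, 23]. In the same way, (1.5) becomes (2.4) with the additional term $-\langle q^1,e\rangle$, where $q^1=b^2(Gx^1-e^1)$. Call its solution $(x^2,e^2)$. Since $\mathbb E\|f-u\|^2=\varepsilon^2/h^2$,

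$$\mathbb E\|\hat u^k-u\|^2\lesssim\mathbb E\|x^k-u\|^2+\varepsilon^2/b^2,\qquad k=1,2. \tag{2.5}$$

Define

$$\mathcal A(x,e)=\big(x,\ b(Gx-e)\big),\qquad \mathcal Bq=\big(G^Tq,\ -q/b\big),$$

so that $\langle\mathcal Bq,\mathcal A(x,e)\rangle=\langle q,e\rangle$. For a pair $Y$, let $\Pi Y$ be the value of $\mathcal A(x,e)$ at the minimizer of $\lambda\|e\|_1+\frac12\|\mathcal A(x,e)-Y\|^2$. With $F=(f,0)$, optimality of $x^1$ in (2.4) gives $F-\Pi F=\mathcal Bq^1$. Hence

$$\mathcal A(x^1,e^1)=\Pi F,\qquad \mathcal A(x^2,e^2)=\Pi(2F-\Pi F). \tag{2.6}$$

These are the first two exact Bregman iterates for the split constraints $x=f$, $e=Gx$; cf. [5, (1.10)].

**LEMMA 2.2.** *If $|q|\le\lambda$ at every pixel, then for all $Y$, $x$, and $e$,*

$$\|\Pi Y-\mathcal A(x,e)\|\le\|Y-\mathcal A(x,e)-\mathcal Bq\|+\big(\lambda\|e\|_1-\langle q,e\rangle\big)^{1/2}.$$

*In particular, $\|\Pi Y\|\le\|Y\|$.*

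*Proof.* Put $X=\mathcal A(x,e)$ and $X^*=\Pi Y=\mathcal A(x^*,e^*)$. Optimality gives $\langle Y-X^*,X-X^*\rangle\le\lambda\|e\|_1-\lambda\|e^*\|_1$. Also $\langle\mathcal Bq,X^*-X\rangle\le\lambda\|e^*\|_1-\langle q,e\rangle$. Adding these, we get

$$\|X-X^*\|^2\le\|Y-X-\mathcal Bq\|\,\|X-X^*\|+\lambda\|e\|_1-\langle q,e\rangle,$$

which implies the claim. $\square$

## 3. Error estimates for the balanced approach

**THEOREM 3.1.** *Let $1<s\le2$ and assume (1.6). For each of the following bounds there are parameters $\mu_1$ and $\gamma$, depending only on $\varepsilon,N,s,M,\kappa$, with which the isotropic one-level balanced model satisfies it:*

$$\sup_{u\in\mathcal C^s}\mathbb E\|\hat u^1-u\|^2\lesssim\varepsilon^{\beta(s)}\log^{4/3}N, \tag{3.1}$$

$$\sup_{u\in\mathcal C^s_+}\mathbb E\|\hat u^2-u\|^2\lesssim\varepsilon^{\min\{2s/(s+1),\,6/5\}}\log^{4/3}N. \tag{3.2}$$

We shall construct $x$, $e$, and $q$ explicitly and apply Lemma 2.2. On the edge, $q$ must be close to $\lambda$ times the unit normal. A tangential perturbation changes its length only to second order. We therefore represent the noise by a field that is almost tangential to the edge. The resulting exponent $4/3$ is familiar from interfaces in the random field Ising model [10, 15]. The isotropic version of this representation underlies the TV bounds in [13].

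**3.1. A decomposition of the noise.**

**LEMMA 3.2.** *Let $0<a,b\le1$ and let $\nu\in\mathbb R^2$ be a unit vector. There are an image $y$ and a field $\eta$, both linear in $\xi$, such that $\varepsilon\xi=y+G^T\eta$ and, at every pixel,*

$$\mathbb Ey^2\lesssim\frac{\varepsilon^2}{ab^2},\qquad \mathbb E|\eta|^2\lesssim\frac{\varepsilon^2\log N}{a},\qquad \mathbb E(\nu\cdot\eta)^2\lesssim a\,\varepsilon^2\log N .$$

*If $a=1$, then $\eta=b^2Gy$. The same holds with $t\xi$ in place of $\xi$, for any deterministic image $t$ with $|t|\le1$.*

*Proof.* Let $Q=I-(1-a^2)\nu\nu^T$, acting on $\mathbb R^8$, and set

$$y=(I+b^2G^TQG)^{-1}\varepsilon\xi,\qquad \eta=b^2QGy .$$

Let $\widehat G(k)$ be the symbol of $G$, where $k\in\mathbb Z^2\cap(-N/2,N/2]^2$. Applying (G1) and (G3) to exponentials gives $\widehat G(k)=2\pi ik+O(h|k|^2)$ and $h|k|^2\lesssim|\widehat G_*(k)|$. Hence the symbol of $I+b^2G^TQG$ satisfies

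$$m(k)=1+b^2\big(a^2|\nu\cdot\widehat G|^2+|\nu^\perp\cdot\widehat G|^2+|\widehat G_*|^2\big)\gtrsim1+a^2b^2(\nu\cdot k)^2+b^2(\nu^\perp\cdot k)^2 .$$

The last expression varies by a bounded factor on each unit square. Comparison with integrals gives

$$\sum_km(k)^{-2}\lesssim\frac1{ab^2},\qquad \sum_km(k)^{-1}\lesssim\frac{\log N}{ab^2}.$$

At each pixel, $\mathbb Ey^2=\varepsilon^2\sum m^{-2}$ and $b^4\,\mathbb E|Q^{1/2}Gy|^2\le\varepsilon^2b^2\sum m^{-1}$. The bounds follow because $|\eta|\le b^2|Q^{1/2}Gy|$ and $|\nu\cdot\eta|\le ab^2|Q^{1/2}Gy|$. Replacing $\xi$ by $t\xi$ does not increase the variance of any linear functional. $\square$

**3.2. Error of the first two iterates.**

**PROPOSITION 3.3.** *There are constants $C_0,C_1$ with the following property. Put $a=(C_1\varepsilon\log N/\lambda)^{2/3}$ and $r=\sqrt{\lambda h}$, and assume*

$$h\le b^2,\qquad C_0b^2\le\lambda\le\frac b{2M},\qquad b\le a\le\frac1{10}. \tag{3.3}$$

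*Let $\mathcal R=b^{2s}+b^3+\varepsilon^2/b^2+\lambda a^2+r$. Then, with the parameters (2.3),*

$$\mathbb E\|\hat u^1-u\|^2\lesssim\mathcal R+\lambda^2/b\quad(u\in\mathcal C^s),\qquad \mathbb E\|\hat u^2-u\|^2\lesssim\mathcal R\quad(u\in\mathcal C^s_+).$$

*Proof.* When $C_0$ is large, (3.3) makes $b$, $h/r$, and $r/b$ as small as we wish.

*Step 1: the noise.* Take a nonnegative partition of unity on the torus with bounded overlap, supports of diameter $O(b)$, and Lipschitz constants $O(1/b)$. Let $\chi_0$ be the sum of the members whose supports miss $\{|\rho|\le b\}$, and call the others $\chi_j$, $j\ge1$. There is a strip $\Sigma=\{|\rho|\le Cb\}$ such that $\chi_0=1$ on the stencil of every pixel outside $\Sigma$. By (2.1), $\Sigma$ has measure $O(b)$.

For $j\ge1$, choose $p_j\in\operatorname{supp}\chi_j$ with $|\rho(p_j)|\le b$. Let $(y_j,\eta_j)$ be given by Lemma 3.2 with parameters $a$, $b$, and $\nu=\nabla\rho(p_j)$. Let $(y_0,\eta_0)$ be given by the same lemma with $1$ in place of $a$. Put

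$$\Theta=\sum_{j\ge0}\chi_j\eta_j .$$

Then $\mathbb E|\Theta|^2\lesssim\varepsilon^2a^{-1}\log N$ everywhere. On $\{|\rho|\le b\}$ we have $\chi_0=0$, and $\nabla\rho=\nabla\rho(p_j)+O(b)$ wherever $\chi_j\ne0$. On this set, therefore,

$$\mathbb E(\nabla\rho\cdot\Theta)^2\lesssim(a+b^2/a)\,\varepsilon^2\log N\lesssim a\,\varepsilon^2\log N .$$

Since $C_1\varepsilon\log N=\lambda a^{3/2}$, we can fix $C_1$ so that, outside a negligible event,

$$|\Theta|\le\lambda a\ \text{ everywhere},\qquad |\nabla\rho\cdot\Theta|\le\lambda a^2\ \text{ on }\{|\rho|\le b\}. \tag{3.4}$$

The identities $\varepsilon\xi=y_0+G^T\eta_0$ and $\eta_0=b^2Gy_0$ give

$$(\varepsilon\xi,0)-\mathcal A(y_0,0)-\mathcal B\Theta=-\mathcal B\sum_{j\ge1}\chi_j(\eta_j-\eta_0).$$

The right side vanishes outside $\Sigma$. By (G2) and $G^T(\eta_j-\eta_0)=y_0-y_j$, its variance at each pixel is $O(\varepsilon^2\log N/(ab^2))$. Hence

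$$\mathbb E\|(\varepsilon\xi,0)-\mathcal A(y_0,0)-\mathcal B\Theta\|^2\lesssim\frac{\varepsilon^2\log N}{ab}\lesssim\frac{\lambda^2a^2}b\le\lambda a^2. \tag{3.5}$$

*Step 2: the shading.* Fix a smooth nondecreasing function $S_0$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $S=S_0(\rho/r)$. By (G1),

$$GS=r^{-1}S_0'(\rho/r)\nabla\rho+O(h/r^2),\qquad GS=0\ \text{ where }|\rho|>2r. \tag{3.6}$$

Let $u_i^b$ be a mollification of $u_i$ at scale $b$. Then $|\nabla u_i^b|\lesssim1$, $\operatorname{Lip}(u_i-u_i^b)\lesssim b^{s-1}$, and $|\nabla^2u_i^b|\lesssim b^{s-2}$. Define

$$\tilde u=u_0+u_1S,\qquad e^\circ=u_1\,GS,\qquad \tilde q=b^2\chi_0\,(Gu_0^b+S\,Gu_1^b).$$

By (2.1), $\|u-\tilde u\|^2\lesssim r$. By (G1) and (G2), $G\tilde u-e^\circ=O(1)$. Both $\chi_0$ and $\chi_0S$ have Lipschitz constants $O(1/b)$. It follows that $G^T\tilde q$ and $\tilde q/b-b(G\tilde u-e^\circ)$ are $O(b)$ on $\Sigma$. Outside $\Sigma$, both $\chi_0$ and $S$ are constant on each stencil, and these two quantities are $O(b^s)$ by (G1). Thus

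$$\|(u,0)-\mathcal A(\tilde u,e^\circ)-\mathcal B\tilde q\|^2\lesssim r+b^3+b^{2s}.$$

Set $x^\circ=\tilde u+y_0$, $X^\circ=\mathcal A(x^\circ,e^\circ)$, and $q^\circ=\tilde q+\Theta$. Together with (3.5), we obtain

$$\mathbb E\|F-X^\circ-\mathcal Bq^\circ\|^2+\mathbb E\|x^\circ-u\|^2\lesssim\mathcal R. \tag{3.7}$$

*Step 3: the edge.* Let $\varsigma$ be $u_1/b$ truncated to $[-1,1]$. Then $\varsigma u_1\ge|u_1|-b$, and $\varsigma\equiv1$ if $u\in\mathcal C_+^s$. Put

$$\lambda'=\lambda\sqrt{1-8a^2},\qquad \Gamma=\exp\big(-(|\rho|-2r)_+/b\big),\qquad z=\lambda'\varsigma\,\Gamma\,\nabla\rho .$$

By (2.1), $\|\Gamma\|^2\lesssim b$. Both components of $\mathcal Bz$ are $O(\lambda\Gamma/b)$, so

$$\|\mathcal Bz\|^2\lesssim\lambda^2/b. \tag{3.8}$$

From now on we work on the event (3.4). The fields $q_k=z+kq^\circ$, $k=1,2$, satisfy $|q_k|\le\lambda$. Indeed, on $\{|\rho|\le b\}$ we have $\tilde q=0$, and hence

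$$|q_k|^2\le\lambda'^2+4\lambda|\nabla\rho\cdot\Theta|+4|\Theta|^2\le\lambda'^2+8\lambda^2a^2=\lambda^2 .$$

Elsewhere $|z|\le\lambda\exp(-1/2)$ and $2|q^\circ|\le Cb^2+\lambda/5\le\lambda/3$.

On the support of $GS$ we have $\Gamma=1$ and $\tilde q=0$. For any image $v=O(1)$, (3.4) and (3.6) therefore give

$$\lambda|v\,GS|-q_k\cdot(v\,GS)\lesssim\frac{\lambda(|v|-\varsigma v)+\lambda a^2}{r}+\frac{\lambda h}{r^2}.$$

This support has measure $O(r)$, and $\lambda h/r=r$. Thus

$$\lambda\|v\,GS\|_1-\langle q_k,v\,GS\rangle\lesssim\mathcal R+\lambda\max(|v|-\varsigma v). \tag{3.9}$$

*Step 4: the first iterate.* Apply Lemma 2.2 with $Y=F$, $(x,e)=(x^\circ,e^\circ)$, and $q=q_1$. By (3.7)–(3.9),

$$\mathbb E\|\Pi F-X^\circ\|^2\lesssim\mathcal R+\lambda^2/b+\lambda b .$$

Since $\lambda b\le\lambda^2/b$, the first assertion follows from (2.5), (2.6), and (3.7).

*Step 5: the second iterate.* Let $u\in\mathcal C^s_+$, so that $\varsigma\equiv1$. The term $\lambda^2/b$ comes from a boundary layer, which we now identify. Put

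$$x'=\frac{\lambda'}b(2S-1)\Gamma,\qquad e'=\frac{2\lambda'}b\,GS,\qquad X'=\mathcal A(x',e').$$

We claim that

$$\|\mathcal Bz-X'\|^2\lesssim r+\lambda^2b\lesssim\mathcal R. \tag{3.10}$$

By (G2) and $\Gamma\,GS=GS$, both components of $X'$ are $O(\lambda\Gamma/b)$, as are those of $\mathcal Bz$. Hence $\{|\rho|\le3r\}$ contributes $O(r)$ to the left side of (3.10). The set $\{|\rho|\ge1/(2M)\}$ contributes $O(\lambda^2b^2)$, since $\Gamma\lesssim b^2$ there.

On the stencil of any remaining pixel, $2S-1=\operatorname{sgn}\rho$ is constant, $|\nabla\rho|=1$, and

$$\nabla\Gamma=-\operatorname{sgn}(\rho)\,\Gamma\,\nabla\rho/b,\qquad |\nabla^2\Gamma|\lesssim\Gamma/b^2 .$$

At such a pixel $e'=0$, and (G1), (G2), and $h\le b^2$ give

$$G^Tz=-\lambda'\nabla\rho\cdot\nabla\Gamma+O(\lambda\Gamma)=x'+O(\lambda\Gamma),\qquad b\,Gx'=-z/b+O(\lambda\Gamma).$$

Since $\|\Gamma\|^2\lesssim b$, this proves (3.10).

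Now $e^\circ-e'=v\,GS$ with $v=u_1-2\lambda'/b$, and $v\ge0$ by (3.3). Apply Lemma 2.2 with $Y=F$, the pair $(x^\circ-x',e^\circ-e')$, and $q=q_1$. By (3.7), (3.9), and (3.10),

$$\mathbb E\|\Pi F-(X^\circ-X')\|^2\lesssim\mathcal R .$$

Consequently, each of the three terms on the right of

$$2F-\Pi F-X^\circ-\mathcal Bq_2=2(F-X^\circ-\mathcal Bq^\circ)-(\Pi F-X^\circ+X')+(X'-\mathcal Bz)$$

has mean square norm $O(\mathcal R)$. Apply Lemma 2.2 again, with $Y=2F-\Pi F$, the pair $(x^\circ,e^\circ)$, and $q=q_2$. It gives $\mathbb E\|\Pi(2F-\Pi F)-X^\circ\|^2\lesssim\mathcal R$. The second assertion follows from (2.5), (2.6), and (3.7). $\square$

*Proof of Theorem 3.1.* For $s>3/2$ we use the result for $s=3/2$, so assume $s\le3/2$. First choose

$$b=\varepsilon^{1/(s+1)},\qquad \lambda=b^{4-2s}/(2M).$$

Then $a\asymp b^{2s-2}\log^{2/3}N$, and (3.3) holds for small $\varepsilon$. Moreover,

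$$\varepsilon^2/b^2=b^{2s},\qquad \lambda a^2\asymp b^{2s}\log^{4/3}N,\qquad r\le\varepsilon\sqrt\lambda\le b^3\le b^{2s}.$$

This proves (3.2). If $s\le7/6$, then also $\lambda^2/b\le b^{7-4s}\le b^{2s}$, which proves (3.1) in that range.

For (3.1) with $7/6<s\le3/2$, choose

$$b=\varepsilon^{8/(14s+1)},\qquad \lambda=C_0b^{s+1/2}.$$

Then $a\asymp b^{(2s-1)/4}\log^{2/3}N$, and (3.3) holds again. We have $\lambda^2/b\asymp b^{2s}$ and $\lambda a^2\asymp b^{2s}\log^{4/3}N$. Finally, $\varepsilon^2/b^2=b^{(14s-7)/4}\le b^{2s}$ and $r\lesssim b^{(18s+3)/8}\le b^{2s}$. $\square$

## 4. Lower bounds for the synthesis based and the analysis based approaches

**4.1. The synthesis based approach.** The next proof uses Stein's identity [19] and the known link between the active set and the degrees of freedom of an $\ell_1$ estimator [20]. We combine them with the fact that every framelet is a matrix of rank one. Other lower bounds for convex estimators can be found in [1].

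**THEOREM 4.1.** *Assume (1.6), and let $u$ be the indicator of the diagonal band. For either norm, any number of levels, and any nonnegative weights, the estimator (1.2) satisfies*

$$\mathbb E\|\hat u-u\|^2\gtrsim\varepsilon/\sqrt{\log N}.$$

*Proof.* Denote the risk by $R$. The penalty is a weighted sum of the Euclidean norms of at most $N^3$ groups $d_g$, each with at most eight coefficients. Choose a minimizer with the smallest number $K$ of nonzero groups. Let $v_g$ be the image synthesized from the nonzero group $d_g$.

The $v_g$ are linearly independent. Otherwise, take a nontrivial relation $\sum c_gv_g=0$ and replace $d_g$ by $(1+tc_g)d_g$. This preserves $\mathcal D^Td$. The penalty is affine in $t$ while all factors are nonnegative, so it is constant by minimality. Moving $t$ until one factor vanishes reduces $K$, a contradiction.

For small $t_g$, the coefficients $(1+t_g)d_g$ satisfy the optimality conditions for the data $f+\sum t_gv_g$, with unchanged residual. The map $f\mapsto\hat u$ is the proximal map of a seminorm. It is therefore Lipschitz, with a positive semidefinite Jacobian almost everywhere. This Jacobian fixes every $v_g$, so its trace is at least $K$. Stein's identity $\mathbb E\langle\xi,\hat u\rangle=\varepsilon\,\mathbb E\operatorname{div}\hat u$ gives

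$$\varepsilon\,\mathbb EK\le\mathbb E\langle\xi,\hat u-u\rangle .$$

For each $k\ge0$, there are at most $N^{3k}$ subspaces spanned by $u$ and $k$ groups of framelets. Each has dimension at most $8k+1$. By the $\chi^2$ tail bound, outside a negligible event, the projection of $\xi$ onto each of them has squared norm $O((k+1)\log N)$, simultaneously for all $k$. Hence $\mathbb E\langle\xi,\hat u-u\rangle\lesssim((\mathbb EK+1)R\log N)^{1/2}+N^{-3}$, and so

$$\mathbb EK+1\lesssim1+R\,\varepsilon^{-2}\log N. \tag{4.1}$$

As a matrix, $\hat u$ has rank at most $8K$. The matrix $u$ is circulant, with $n=\lceil N/2\rceil-1$ consecutive ones in each row. The singular values of $hu$ include the numbers

$$\frac{|\sin(\pi kn/N)|}{N\sin(\pi k/N)}\gtrsim\frac1k,\qquad k\text{ odd},\quad 1\le k\le N/4 .$$

The Eckart–Young theorem gives $\|\hat u-u\|^2+h\gtrsim1/(K+1)$. By Jensen's inequality, (4.1), and $h\le\varepsilon^2$,

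$$(R+\varepsilon^2)\,(1+R\,\varepsilon^{-2}\log N)\gtrsim1 .$$

This implies the assertion. $\square$

**4.2. The analysis based approach.** In this subsection $\Phi(x)=|\mathcal Dx|_\mu$, and $x_u$ is the solution of (1.3) for $f=u+\varepsilon\xi$. We put

$$R=\sup_{u\in\mathcal C^s_+}\mathbb E\|x_u-u\|^2,\qquad \lambda=h\mu_1/\sqrt2 .$$

For either norm, $\Phi(x)\ge\lambda\|Gx\|_1$. Equality holds in the isotropic one-level model.

**THEOREM 4.2.** *Let $1<s\le2$ and assume (1.6).*

(a) *For either norm, any number of levels, and any weights satisfying (1.7),*
$$R\gtrsim\varepsilon^{8s/(5s+3)}/\log^3N .$$

(b) *For the isotropic one-level model with any $\mu_1\ge0$,*
$$R\gtrsim\varepsilon^{8s/(7s+1)}/\log N .$$

We first show that shading forces $\lambda$ to be small.

**LEMMA 4.3.** *If $R\le\varepsilon$, then $\lambda\lesssim\max\{\varepsilon\log N,\ R^{(s+1)/(2s)}\}$.*

*Proof.* Apply Lemma 3.2 with $a=b=1$. With probability at least $1/2$, we have $\varepsilon\xi=y+G^T\eta$ with $\|y\|\le C\varepsilon$ and $|\eta|\le C\varepsilon\log N$. Suppose that $\lambda\ge2C\varepsilon\log N$, and put $\lambda_0=\min\{\lambda,1\}$.

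For a small constant $c$ and an integer $1\le k\le N/4$, the image $u=ck^{-s}\sin(2\pi kp_1)$ belongs to $\mathcal C^s_+$. Since $|\widehat G_1(k,0)|=h^{-1}\sin(2\pi kh)\gtrsim k$, we can write $u=G^Tq$ with $|q|\lesssim k^{-s-1}$. Choose $k\asymp\lambda_0^{-1/(s+1)}$ so that $|q|\le\lambda/2$.

On the event above, $\langle u+G^T\eta,x\rangle\le\Phi(x)$ for all $x$. Hence (1.3) maps the data $u+G^T\eta$ to zero. By nonexpansiveness, $\|x_u\|\le\|y\|\le C\varepsilon$. On the other hand, $\|u\|\asymp\lambda_0^{s/(s+1)}$, which is much larger than $\varepsilon$. Thus $R\gtrsim\lambda_0^{2s/(s+1)}$. Since $R\le\varepsilon$, we must have $\lambda_0=\lambda$, and the claim follows. $\square$

Next we show that edges force the weights to be large. If the weights were small, accuracy at a straight edge would transfer to a family of perturbed edges that no estimator can resolve. The perturbed images need not belong to $\mathcal C^s$.

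**LEMMA 4.4.** *Let $u\in\mathcal C^s_+$, and let $u_\theta$ and $w$ be as in Lemma 2.1. Suppose that for each $\theta$ there is a random image $\bar x$ with*

$$\mathbb E\|\bar x-u_\theta\|^2\le\Delta,\qquad \mathbb E\big[\Phi(\bar x)-\varepsilon\langle\xi,\bar x\rangle\big]\le\mathbb E\big[\Phi(x_u)-\varepsilon\langle\xi,x_u\rangle\big]+\Delta .$$

*Then $w\lesssim R+\Delta$.*

*Proof.* Define

$$\mathcal E(v)=\mathbb E\min_x\big[\tfrac12\|x-v\|^2+\Phi(x)-\varepsilon\langle\xi,x\rangle\big].$$

The minimum is attained at $x_v$. As an average of Moreau envelopes, $\mathcal E$ is convex, with gradient $v-\mathbb Ex_v$. Therefore $\mathcal E(u_\theta)\ge\mathcal E(u)-\sqrt{Rw}$.

For $v=u_\theta$ and $x=\bar x$, the expectation of the bracket is at most $\mathcal E(u)+\frac32\Delta$. Strong convexity in $x$ gives $\mathbb E\|x_{u_\theta}-\bar x\|^2\le3\Delta+2\sqrt{Rw}$. So the risk at every $u_\theta$ is at most $8\Delta+4\sqrt{Rw}$. Lemma 2.1 now gives $w\lesssim\Delta+\sqrt{Rw}$, which implies the claim. $\square$

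In the next two lemmas, $u$ is the indicator of the horizontal band. We take its function $\rho$ to depend only on $p_2$, with $|\nabla\rho|\le1$. For an integer $m$, let $T_j(p_1)$, $1\le j\le m$, be the tent function of height one on $[(j-1)/m,j/m]$.

**LEMMA 4.5.** *For either norm, if $h\sum_l2^l\mu_l\le\Lambda$ and $\varepsilon\le\Lambda\le\varepsilon^{0.7}$, then $R\gtrsim\varepsilon^4/(\Lambda^3\log^2N)$.*

*Proof.* The properties of the filters in Section 2.1 give, for Lipschitz $\chi$,

$$\sum_l\mu_l\|W_l(\chi y)-\chi W_ly\|_1\lesssim\Lambda\operatorname{Lip}\chi\,\|y\|_1. \tag{4.2}$$

Let $u'$ be $u$ shifted vertically by $\lceil\Lambda/h\rceil$ pixels. Put $x=x_u$ and $x'=x_{u'}$, computed with the same noise, and let $y=x'-x$. The optimality conditions give

$$y+\sum_lW_l^T(q_l'-q_l)=u'-u,$$

where $|q_l|,|q_l'|\lesssim\mu_l$ and $(q_l'-q_l)\cdot W_ly\ge0$ at every pixel. Take the inner product with $\varphi y$, where $\varphi=\Lambda+\operatorname{dist}(\cdot,\operatorname{supp}(u'-u))$. By (4.2), $\langle\varphi y,y\rangle\lesssim\Lambda\|y\|_1$. Also $\|y\|_1^2\le\langle\varphi y,y\rangle\,\|1/\varphi\|_1$ and $\|1/\varphi\|_1\lesssim\log N$. Hence

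$$\|y\|_1\lesssim\Lambda\log N. \tag{4.3}$$

Let $\delta=c\,\varepsilon^2/(\Lambda^2\log N)$, with $c$ a small constant. Put $g_j=\delta T_j\,(u'-u)$ and $m=\lceil C\delta^2\Lambda/\varepsilon^2\rceil$, with $C$ a large constant. The assumption on $\Lambda$ gives $\delta^2\Lambda\ge\varepsilon^2$ and $m=o(N)$. Thus $\|g_j\|^2\asymp\delta^2\Lambda/m$, $\|g_j\|\le\varepsilon$, and

$$w\asymp\delta^2\Lambda\asymp m\varepsilon^2,$$

with constants independent of $c$.

Given $\theta$, put $\chi=\delta\sum_j\theta_jT_j$ and $\bar x=(1-\chi)x+\chi x'$. The triple $(\xi,x',u')$ has the law of a vertical translate of $(\xi,x,u)$. Therefore, in each column, the expected sums of $(x-u)^2$, of $\xi x$, and of the density of $\Phi(x)$ equal those for $x'$ and $u'$. The function $\chi$ is constant on columns and takes values in $[0,1]$. By convexity, (4.2), and (4.3), Lemma 4.4 applies with

$$\Delta=R+O(\delta m\Lambda^2\log N)=R+O(cw).$$

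For small $c$ we conclude that $R\gtrsim w\asymp\delta^2\Lambda$. $\square$

In the isotropic one-level model we can do better by bending the edge. The idea of shearing the noise together with the interface is the statistical tilt symmetry of random field models [17]. On the pixel grid it holds only approximately, and we have to estimate the error.

**LEMMA 4.6.** *If $\Phi=\lambda\|G\cdot\|_1$, $\varepsilon\log^{10}N\le\lambda\le\varepsilon^{0.7}$, and $R\le\varepsilon$, then $R\gtrsim(\varepsilon^4/\lambda)^{1/3}/\log^{7/6}N$.*

*Proof.* Put $a=(C_2\varepsilon\log N/\lambda)^{2/3}$, with $C_2$ large. Then $\varepsilon^{1/5}\le a\lesssim\log^{-6}N$. For $V\in\mathbb R^8$, let $V^\perp$ be $V$ with its second coordinate set to zero.

*Step 1: the solution is nearly one-dimensional.* Let $x=x_u$, $J=\|Gx\|_1$, and $P=\|(Gx)^\perp\|_1$. We claim that

$$\mathbb EJ\lesssim1,\qquad \mathbb EP\lesssim a. \tag{4.4}$$

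Apply Lemma 3.2 with $b=1$ and $\nu=(0,1)$. Then $\mathbb E\|y\|^2\lesssim\varepsilon^2/a$. Outside a negligible event, $|\eta|\le\lambda a$ and $|\nu\cdot\eta|\le\lambda a^2$. Let $r=\sqrt{\lambda h}$ and $S=S_0(\rho/r)$, as in (3.6). Comparing $x$ with $S$ in (1.3), and using

$$\langle y,x-S\rangle\le\|y\|^2+\tfrac12\|x-u\|^2+\tfrac12\|S-u\|^2,$$

we obtain

$$\lambda J\le\lambda\|GS\|_1+\|S-u\|^2+\|y\|^2+\langle\eta,Gx-GS\rangle. \tag{4.5}$$

Here $\|GS\|_1\lesssim1$ and $\|S-u\|^2\lesssim r\le\lambda$. Absorbing the term $\langle\eta,Gx\rangle\le\lambda aJ$ gives $\mathbb EJ\lesssim1$.

Next, (3.6) and $\|G^T\nabla\rho\|\lesssim1$ give

$$\|GS\|_1\le\langle\nabla\rho,GS\rangle+O(h/r)\le\|G_2x\|_1+O(\|x-S\|+h/r).$$

Also $\langle\eta,Gx-GS\rangle\lesssim\lambda(a^2J+aP+a^2+h/r)$. Each of $h/r=r/\lambda$, $\mathbb E\|x-S\|$, and $\mathbb E\|y\|^2/\lambda$ is $O(\sqrt\varepsilon)$, hence $O(a^2)$. Thus (4.5) yields

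$$\mathbb E\big(J-\|G_2x\|_1\big)\lesssim a^2+a\,\mathbb EP .$$

Since $|V^\perp|^2\le2|V|(|V|-|V_2|)$, the Cauchy–Schwarz inequality gives $(\mathbb EP)^2\lesssim a^2+a\,\mathbb EP$. This proves (4.4).

*Step 2: the shear.* Index the pixels by $(i,j)$, with $i$ horizontal. Put $\tau=a/\log^3N$ and $m=\lceil\sqrt\tau/\varepsilon\rceil$. For $\theta\in\{0,1\}^m$, define

$$\zeta_i=\frac{N\tau}{2m}\sum_k\theta_kT_k(ih),\qquad t_i=\zeta_i-\lfloor\zeta_i\rfloor,\qquad (Ux)(i,j)=x(i,j+\lfloor\zeta_i\rfloor).$$

Then $|\zeta_{i+1}-\zeta_i|\le\tau$, and $U$ is orthogonal. Since $N\tau/m\to\infty$, the images $u_\theta=Uu$ are as in Lemma 2.1, with $\|g_k\|^2=(1+o(1))\tau/(2m^2)$. Hence

$$w\asymp\varepsilon\sqrt\tau=\varepsilon\sqrt a/\log^{3/2}N .$$

Let $\xi'=U^T\xi$, which has the same law as $\xi$. From now on, $x$ is the solution for the data $u+\varepsilon\xi'$, and (4.4) holds for it. Extend images to real values of $j$ by linear interpolation, and put $\partial x(i,j)=x(i,j+1)-x(i,j)$.Our competitor is $\bar x(i,j)=x(i,j+\zeta_i)$, that is, $\bar x=U(x+t\,\partial x)$. Since $\|\partial x\|\le2\|x-u\|+\sqrt{2h}$,

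$$\mathbb E\|\bar x-u_\theta\|^2+\mathbb E\|\partial x\|^2\lesssim R+\varepsilon^2. \tag{4.6}$$

For the noise term, we have $\langle\xi,\bar x\rangle=\langle\xi',x\rangle+\langle t\xi',\partial x\rangle$. The components of $hG\partial x$ are combinations of second differences, so (G3) gives $\|G\partial x\|_1\lesssim P$. Applying Lemma 3.2 to $t\xi'$, with both parameters equal to one, we get

$$\mathbb E|\varepsilon\langle t\xi',\partial x\rangle|\lesssim R+\varepsilon^2+\varepsilon a\log N. \tag{4.7}$$

It remains to estimate the penalty. Fix $(i,j)$ and let $V=(Gx)(i,j+\zeta_i)$. Let $Z$ be the sum of $|G_*x|$ over the pixels within a sufficiently large fixed distance of $(i,j+\zeta_i)$. The number $hV_2$ is a convex combination of nearby values of $\partial x$. By (G3), every nearby value of $\partial x$ therefore equals $hV_2+O(hZ)$. For $(i',j')$ in the stencil of $(i,j)$, it follows that

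$$\bar x(i',j')=x(i',j'+\zeta_i)+(\zeta_{i'}-\zeta_i)\,hV_2+O(\tau hZ).$$

Thus $G\bar x(i,j)=V+V_2\,\omega+O(\tau Z)$, where $\omega=h\,G\zeta(i)$. As an image, $\zeta$ is constant on columns, so $\omega_2=0$. Also $|\omega|\lesssim\tau$. Expanding the square gives

$$|V+V_2\omega|\le|V|+|\omega|\,|V^\perp|+\tfrac12|\omega|^2|V| .$$

Linear interpolation does not increase the sum of a norm over a column. Summing over all pixels and using (4.4), we obtain

$$\mathbb E\Phi(\bar x)\le\mathbb E\Phi(x)+O(\lambda\tau a+\lambda\tau^2). \tag{4.8}$$

By (4.6)–(4.8), Lemma 4.4 applies with $\Delta\lesssim R+\varepsilon^2+\varepsilon a\log N+\lambda\tau a$. Here $\lambda\tau a=C_2\varepsilon\sqrt a/\log^2N$. By the bounds on $a$, every term except $R$ is $o(w)$. Hence $R\gtrsim w$, which is the assertion. $\square$

*Proof of Theorem 4.2.* Both exponents exceed one, so we may assume $R\le\varepsilon$. Put

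$$\lambda_*=\max\{\varepsilon\log N,\ R^{(s+1)/(2s)}\}\le\varepsilon^{3/4}.$$

By Lemma 4.3, $\lambda\lesssim\lambda_*$.

(a) By (1.7), Lemma 4.5 applies with $\Lambda=C\lambda_*\log^2N$, and gives $R\lambda_*^3\gtrsim\varepsilon^4/\log^8N$. Hence either $R\gtrsim\varepsilon/\log^{11}N$ or $R^{(5s+3)/(2s)}\gtrsim\varepsilon^4/\log^8N$. Each of these implies (a).

(b) If $\lambda<\varepsilon\log^{10}N$, then Lemma 4.5 gives $R\gtrsim\varepsilon/\log^{32}N$, which suffices. Otherwise $\lambda\lesssim R^{(s+1)/(2s)}$, and Lemma 4.6 gives $R^{(7s+1)/(6s)}\gtrsim\varepsilon^{4/3}/\log^{7/6}N$. This implies (b). $\square$

**4.3. Comparison of the three approaches.**

**COROLLARY 4.7.** *Let $1<s\le2$ and assume (1.6). There is $\sigma=\sigma(s)>0$ such that, for small $\varepsilon$, the worst-case risk over $\mathcal C^s$ of the tuned isotropic one-level balanced model is at most $\varepsilon^\sigma$ times that of*

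1. *every synthesis model (1.2);*
2. *every isotropic one-level analysis model (1.3);*
3. *if $s<5/4$, every analysis model (1.3) whose weights satisfy (1.7).*

*Up to the factor $\log^{4/3}N$, the estimator $\hat u^1$ is minimax over $\mathcal C^s$ for $s\le7/6$, and $\hat u^2$ is minimax over $\mathcal C^s_+$ for $s\le3/2$.*

*Proof.* For $1<s\le2$ we have $\beta(s)>8s/(7s+1)>1$. For $1<s<5/4$ we have $\beta(s)>8s/(5s+3)$. Now combine Theorems 3.1, 4.1, and 4.2 with (2.2). $\square$

Since $8s/(5s+3)<2s/(s+1)$ for $s>1$, none of the models covered by Theorems 4.1 and 4.2 attains the exponent in (2.2).

We close with the limits of these results. They concern denoising under (1.6), and do not cover a fixed noise variance per pixel, deblurring, or inpainting. The upper bounds use the isotropic norm and the large value of $\gamma$ in (2.3), rather than the traditional value $\gamma=1$. We have not shown that $\beta(s)$ is the best exponent for (1.4) when $s>7/6$. The lower bounds apply to the minimizers of (1.2) and (1.3), and make no claim about their Bregman iterates.
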